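# Counting Scenarios to Modulate Robustness

Claude

*Autonomous unpublished manuscript*

**A SHORT PROOF OF THE COST-VIOLATION GUARANTEE FOR CONVEX MIN-MAX DESIGN**

A design computed from random scenarios can be improved by discarding some of them, at the price of a higher probability that its cost is exceeded. The main theorem of Garatti and Campi [1] bounds this probability for all the designs generated by their variable robustness control (VRC) algorithm. It applies when the scenarios are independent and identically distributed, the cost is convex in the design variables, every sampled min-max problem has a unique solution, and the algorithm terminates. This article gives a short proof of the theorem with the same assumptions and constants. No result of scenario theory is invoked, and no nondegeneracy condition is imposed.

The first part of the article explains the idea and its relation to earlier work. The second part recalls the algorithm and states the results. An example and the complete proofs follow. The external results that are needed are stated in "Three Classical Facts."

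## PRINCIPLES

Let $\ell(\theta,\delta)$ be a real cost, where $\theta\in\mathbb R^d$ is the design and $\delta$ is drawn from a set $\Delta$ according to a probability $\Pr$. The *scenarios* $\delta_1,\delta_2,\ldots$ are independent draws from $\Pr$, and $\mathbb P$ and $\mathbb E$ denote probability and expectation with respect to them. Write $f_i(\theta):=\ell(\theta,\delta_i)$ and $[N]:=\{1,\ldots,N\}$. For a finite nonempty index set $S$, let

$$
\ell_S:=\min_{\theta\in\mathbb R^d}\ \max_{i\in S}f_i(\theta), \tag{1}
$$

and let $\theta_S$ be the minimizer, which is assumed to exist and be unique. Adding scenarios that respect the optimal value changes nothing:

$$
A\subseteq S\ \text{ and }\ f_i(\theta_A)\le \ell_A\ \text{ for all } i\in S
\quad\Longrightarrow\quad(\theta_S,\ell_S)=(\theta_A,\ell_A). \tag{2}
$$

Indeed, $\max_{i\in S}f_i$ is nowhere below $\ell_A$ and equals $\ell_A$ at $\theta_A$.

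### The Counting Approach

For $|S|\ge d+1$, let $h_S$ be the $(d+1)$th largest of the costs $f_i(\theta_S)$, $i\in S$, counted with multiplicity. Thus $h_S\le\ell_S$, and a set $B$ of exactly $d+1$ indexes has $h_B=\min_{i\in B}f_i(\theta_B)$. Say that $B$ *leads* $S$ if

$$
B\subseteq S,\qquad |B|=d+1,\qquad f_i(\theta_B)\le h_B\ \text{ for all } i\in S\setminus B. \tag{3}
$$

For convex costs without ties, each such $S$ has exactly one leading set. This fact alone determines the distribution of the probability that a new cost at $\theta_B$ exceeds $h_B$. A design that discards $k$ scenarios corresponds to a set $B$ whose level $h_B$ is exceeded by exactly $k$ of the other scenarios. The expected number of such sets is therefore a single integral, and this integral gives the bound of [1].

### A Clarifying Remark

With ties, several sets may lead. For example, if $\ell(\theta,\delta)=\|\theta\|^2$, every subset of size $d+1$ does. Nor is it enough to know that $d+1$ scenarios always determine the solution, since the classical bound can fail under that information alone [7]. Here, ties are removed by a small perturbation that preserves convexity. The perturbation is withdrawn only after the count is complete, when nothing but strict inequalities has to pass to the limit.

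### Some Bibliographical Notes

Bounds for discarded scenarios originate in [3] and [4]. The proof in [1] conditions on the violation probability, applies a stochastic comparison, and integrates by parts. Its main input is the theorem of [2] for the case without discarding. That theorem is proved in three stages: a moment argument for fully supported problems, a reduction to such problems by means of balls, and a "heating and cooling" argument for degenerate ones.

The closest earlier work is [5]. For min-max problems without discarding, it identifies the joint distribution of the risks of the $(d+1)$th largest and all lower costs under a nondegeneracy condition. The level $h_S$ and its beta distribution are taken from there. The use of moments and of a vanishing random perturbation goes back to [2]. To the best of the author's recollection, [5] also treats degenerate problems by adding noise to the costs. The use of Helly's theorem follows [8], and counting bases by their number of violators is standard in geometric optimization [9]. The quadratic term used below is the usual Tikhonov regularization.

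More recently, [6] has given a short proof for nondegenerate problems without discarding, in which the support set is padded by means of random marks. The general bound of [7] allows degeneracy but has one more binomial term than is needed here. According to [7, Sec. 1.2], Zhang and Yang have extended [2] to feasible sets with empty interior. Their proof was not available for comparison.

The contribution of this article is thus a shorter arrangement of known devices, which removes several steps from the earlier routes.

- Discarding is handled by an exact count, so no separate theorem for $k=0$ and no stochastic comparison are needed.
- One deterministic lemma, valid even with ties, replaces support constraints, balls, and padding marks.
- Only one scalar distribution is computed, and it concerns a sample of size $d+1$.
- The quadratic term reduces the convergence of the perturbed solutions to the single inequality (11).

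> ### Three Classical Facts
>
> **Helly's theorem.** If finitely many convex subsets of $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.
>
> **Weierstrass's theorem.** Polynomials are uniformly dense in the continuous functions on $[0,1]$. Hence a probability distribution on $[0,1]$ is determined by the integrals of $(1-w)^m$, $m=0,1,\ldots$
>
> **Fatou's lemma.** For nonnegative random variables, $\mathbb E[\liminf_n Y_n]\le\liminf_n\mathbb E[Y_n]$.

## ALGORITHMS

The assumptions are those of [1].

#### Assumption 1 (Convexity)

The function $\ell(\cdot,\delta)$ is convex on $\mathbb R^d$ for each $\delta\in\Delta$.

#### Assumption 2 (Existence and Uniqueness)

For each finite nonempty $F\subseteq\Delta$, the function $\max_{\delta\in F}\ell(\cdot,\delta)$ has exactly one minimizer.

As usual, $\ell(\theta,\cdot)$ is understood to be measurable. Being continuous in $\theta$, the cost is then jointly measurable. So is $\theta_S$ as a function of the scenarios: it lies in a compact set exactly when the infimum of $\max_{i\in S}f_i$ over that set equals $\ell_S$, and both infima can be taken over countable sets.

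#### Definition 1 (Cost Violation Probability)

For $\theta\in\mathbb R^d$ and $h\in\mathbb R$, let $V(\theta,h):=\Pr\{\delta:\ell(\theta,\delta)>h\}$.

### The Variable Robustness Control Algorithm

Before sampling, VRC fixes a confidence parameter $\beta\in(0,1)$, a sample size $N$, and a largest number $\bar k$ of discarded scenarios. The rule by which [1] selects $N$ and $\bar k$ plays no role in the proof. Define

$$
\Psi_k(\varepsilon):=\binom{d+k}{k}\sum_{i=0}^{d+k}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
$$

For $k=0,\ldots,\bar k$, the certificate $\varepsilon_k\in(0,1)$ is the solution of

$$
\Psi_k(\varepsilon_k)=\frac{\beta}{\bar k+1}. \tag{4}
$$

These equations are solvable exactly when $d+\bar k<N$, so this condition is part of the specification of the algorithm.

The designs are computed greedily. Start from $Z=[N]$ and $(\hat\theta,\hat\ell)=(\theta_Z,\ell_Z)$, and repeat the following pass.

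1. Among the indexes $j\in Z$ with $f_j(\hat\theta)=\hat\ell$, choose one that minimizes $\ell_{Z\setminus\{j\}}$. If this value is below $\hat\ell$, set $(\hat\theta,\hat\ell)=(\theta_{Z\setminus\{j\}},\ell_{Z\setminus\{j\}})$.
2. Reset $Z=\{i\in[N]:f_i(\hat\theta)\le\hat\ell\}$.

The output $(\theta_k^*,\ell_k^*)$ at level $k$ is the current pair the first time that $|Z|\le N-k$, and $G_k$ is the set $Z$ at that time. As in [1], the procedure is assumed to terminate with probability one. The only property of the output that is needed is

$$
|G_k|=N-k,\qquad(\theta_k^*,\ell_k^*)=(\theta_{G_k},\ell_{G_k}),\qquad f_i(\theta_k^*)>\ell_k^*\ \text{ for all } i\in[N]\setminus G_k, \tag{5}
$$

which is verified in the section "Proofs."

#### Theorem 1 ([1, Theorem 1])

*Let Assumptions 1 and 2 hold, and suppose that the procedure terminates with probability one. Then, for any $\Pr$,*

$$
\mathbb P\big\{V(\theta_k^*,\ell_k^*)\le\varepsilon_k\ \text{ for all } k=0,\ldots,\bar k\big\}\ge1-\beta .
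$$

Theorem 1 follows from a counting result that makes no reference to the algorithm.

#### Theorem 2

*Let Assumptions 1 and 2 hold, and fix $k\ge0$, $N>d+k$, and $\varepsilon\in[0,1]$. Call a set $S\subseteq[N]$ of size $N-k$* risky *if*

$$
V(\theta_S,h_S)>\varepsilon\qquad\text{and}\qquad f_i(\theta_S)>h_S\ \text{ for all } i\in[N]\setminus S. \tag{6}
$$

*The number $X$ of risky sets satisfies $\mathbb E[X]\le\Psi_k(\varepsilon)$. Equality holds if there are no ties, in the sense that*

$$
\Pr\{\delta:\ell(\theta,\delta)=h\}=0\quad\text{for all }\theta\in\mathbb R^d,\ h\in\mathbb R. \tag{7}
$$

### Further Comments on the Guarantee

The proof of Theorem 1 applies to every removal rule that satisfies (5). It also applies with $\ell_k^*$ replaced in the conclusion by the possibly lower level $h_{G_k}$, which is the $(d+k+1)$th largest of the $N$ sampled costs at $\theta_k^*$.

The equality in Theorem 2 concerns the expected number of risky sets. It does not assert that the probability bound for a particular removal rule is attained.

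## AN EXAMPLE

Let $d=1$ and $\ell(\theta,\delta)=|\theta-\delta|$, with $\delta$ uniform on $[0,1]$. Then $\theta_S$ is the midpoint of the smallest interval containing the scenarios in $S$, and the two endpoints form the leading set. For $B=\{1,2\}$, the probability $V(\theta_B,h_B)=1-|\delta_1-\delta_2|$ has density $2w$ on $[0,1]$.

The second condition in (6) holds for exactly $k+1$ sets, namely, the blocks of $N-k$ consecutive points in the ordered sample. Each block leaves $k+2$ of the $N+1$ spacings uncovered. Their total length is distributed as the $(k+2)$th smallest of $N$ uniform variables. Hence

$$
\mathbb E[X]=(k+1)\sum_{i=0}^{k+1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}=\Psi_k(\varepsilon).
$$

## PROOFS

### Proof of Theorem 1

Fix $k$, and apply Theorem 2 with $\varepsilon=\varepsilon_k$. Suppose that $V(\theta_k^*,\ell_k^*)>\varepsilon_k$. By (5) and the inequality $h_{G_k}\le\ell_{G_k}$, the set $G_k$ is then risky, so $X\ge1$. Therefore,

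$$
\mathbb P\{V(\theta_k^*,\ell_k^*)>\varepsilon_k\}\le\mathbb E[X]\le\Psi_k(\varepsilon_k)=\frac{\beta}{\bar k+1}.
$$

Summing over $k=0,\ldots,\bar k$ gives the result. ∎

### Proof of Theorem 2

The geometry is contained in one deterministic lemma.

#### Lemma 1

*Let Assumptions 1 and 2 hold, and let $S$ be finite with $|S|\ge d+1$.*

*a) Some set leads $S$.*

*b) If $B$ leads $S$, then $(\theta_B,h_B)=(\theta_S,h_S)$.*

*c) If $B$ leads $S$ and all the inequalities in (3) are strict, then no other set leads $S$.*

*Proof.* a) Call $i\in S$ active if $f_i(\theta_S)=\ell_S$. The convex sets $\{\theta:f_i(\theta)<\ell_S\}$, with $i$ active, have no common point. Otherwise, a short step from $\theta_S$ toward such a point would bring every cost in $S$ below $\ell_S$, the active ones by convexity and the others by continuity. By Helly's theorem, there is a set $A$ of at most $d+1$ active indexes such that $\max_{i\in A}f_i\ge\ell_S$ everywhere.

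Enlarge $A$ to a set $B\subseteq S$ of $d+1$ indexes by adding those with the largest remaining costs at $\theta_S$. Then $\max_{i\in B}f_i\ge\ell_S$ everywhere, with equality at $\theta_S$, so $\theta_B=\theta_S$. Since $B$ carries the $d+1$ largest costs at this point, it leads $S$.

b) Since $h_B\le\ell_B$, (2) gives $\theta_B=\theta_S$. By (3), $B$ carries the $d+1$ largest costs at this point, so $h_B=h_S$.

c) By b), every leading set is contained in $\{i\in S:f_i(\theta_S)\ge h_S\}$. When the inequalities are strict, this set is $B$ itself. ∎

**Step 1: the distribution for $d+1$ scenarios.** Assume (7). For a fixed set $B$ of $d+1$ indexes, put $v_B:=V(\theta_B,h_B)$. All the $v_B$ are distributed as one random variable $v$. Given the scenarios in $B$, the events $\{f_i(\theta_B)>h_B\}$, $i\notin B$, are independent, each with probability $v_B$. Moreover, $f_i(\theta_B)=h_B$ has probability zero by (7).

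By Lemma 1, almost surely every finite $S$ with $|S|\ge d+1$ therefore has exactly one leading set. Taking the expected number of sets that lead $[m+d+1]$ yields

$$
\binom{m+d+1}{d+1}\,\mathbb E\big[(1-v)^m\big]=1,\qquad m=0,1,\ldots \tag{8}
$$

On the other hand,

$$
\int_0^1(1-w)^m\,(d+1)w^d\,dw=\frac{(d+1)!\,m!}{(m+d+1)!}=\binom{m+d+1}{d+1}^{-1}.
$$

By Weierstrass's theorem, $v$ has density $(d+1)w^d$ on $[0,1]$.

**Step 2: the count.** Still assuming (7), consider the sets $B\subseteq[N]$ of size $d+1$ such that $v_B>\varepsilon$ and exactly $k$ indexes $i\in[N]\setminus B$ have $f_i(\theta_B)>h_B$. Deleting these $k$ indexes from $[N]$ leaves a set that $B$ leads, and this set is risky by Lemma 1b). Conversely, every risky set arises in this way from its unique leading set. Thus $X$ is almost surely the number of such sets $B$, and Step 1 gives

$$
\begin{aligned}
\mathbb E[X]&=\binom N{d+1}\int_\varepsilon^1\binom{N-d-1}{k}w^k(1-w)^{N-d-1-k}\,(d+1)w^d\,dw\\
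&=\binom{d+k}{k}\int_\varepsilon^1\frac{N!}{(d+k)!\,(N-d-k-1)!}\,w^{d+k}(1-w)^{N-d-k-1}\,dw .
\end{aligned} \tag{9}
$$

The last integrand is the density of the $(d+k+1)$th smallest of $N$ independent uniform variables on $[0,1]$. That variable exceeds $\varepsilon$ exactly when at most $d+k$ of the $N$ fall in $[0,\varepsilon]$. Hence $\mathbb E[X]=\Psi_k(\varepsilon)$.

**Step 3: ties.** Now drop (7). Attach to each scenario an independent variable $u$, uniform on $[0,1]$. For $\tau=1,\frac12,\frac13,\ldots$, define

$$
\ell^\tau\big(\theta,(\delta,u)\big):=\ell(\theta,\delta)+\tau\big(\|\theta\|^2+u\big), \tag{10}
$$

and mark with a superscript $\tau$ the quantities built from this cost. The new cost is convex and, owing to $u$, satisfies (7). It also satisfies Assumption 2, because a finite convex function plus $\tau\|\theta\|^2$ is strictly convex and tends to infinity with $\|\theta\|$. By Step 2, $\mathbb E[X^\tau]=\Psi_k(\varepsilon)$.

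Fix a realization of the pairs $(\delta_i,u_i)$ and a risky set $S$, and let $g:=\max_{i\in S}f_i$. Comparing $\theta_S^\tau$ with $\theta_S$ in the perturbed problem gives

$$
g(\theta_S^\tau)+\tau\|\theta_S^\tau\|^2\le g(\theta_S)+\tau\big(\|\theta_S\|^2+1\big). \tag{11}
$$

Since $g(\theta_S^\tau)\ge g(\theta_S)$, the points $\theta_S^\tau$ are bounded, and (11) shows that each of their limit points minimizes $g$. By Assumption 2, $\theta_S^\tau\to\theta_S$ as $\tau\to0$. It follows that $\ell^\tau(\theta_S^\tau,(\delta,u))\to\ell(\theta_S,\delta)$ for every $(\delta,u)$, and hence that $h_S^\tau\to h_S$. Consequently, for every $(\delta,u)$,

$$
\ell(\theta_S,\delta)>h_S\quad\Longrightarrow\quad\ell^\tau\big(\theta_S^\tau,(\delta,u)\big)>h_S^\tau\ \text{ for all small }\tau. \tag{12}
$$

Applied to the $k$ scenarios outside $S$, (12) preserves the second condition in (6). Integrated over $(\delta,u)$ with Fatou's lemma, it gives

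$$
\liminf_{\tau\to0} V^\tau(\theta_S^\tau,h_S^\tau)\ge V(\theta_S,h_S)>\varepsilon,
$$

which preserves the first. Each of the finitely many risky sets thus remains risky for all small $\tau$, so $X\le\liminf_{\tau\to0}X^\tau$. A second use of Fatou's lemma gives $\mathbb E[X]\le\Psi_k(\varepsilon)$. ∎

### Proof of (5)

Initially, $(\hat\theta,\hat\ell)=(\theta_Z,\ell_Z)$ and $Z=\{i\in[N]:f_i(\hat\theta)\le\hat\ell\}$. A pass that finds no improvement changes nothing. After any other pass, the new $Z$ contains the old $Z\setminus\{j\}$, and both identities hold again by (2) and the reset rule. In particular, $|Z|$ drops by at most one per pass, so it equals $N-k$ the first time that it is at most $N-k$. At that time the two identities give (5). ∎

## REFERENCES

[1] S. Garatti and M. C. Campi, "Modulating robustness in control design: Principles and algorithms," *IEEE Control Syst. Mag.*, vol. 33, no. 2, pp. 36–51, 2013.

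[2] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1211–1230, 2008.

[3] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, no. 2, pp. 257–280, 2011.

[4] G. C. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, no. 6, pp. 3427–3464, 2010.

[5] A. Carè, S. Garatti, and M. C. Campi, "Scenario min-max optimization and the risk of empirical costs," *SIAM J. Optim.*, vol. 25, no. 4, pp. 2061–2080, 2015.

[6] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[7] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

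[8] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, no. 1, pp. 25–46, 2005.

[9] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, no. 4, pp. 569–590, 2001.
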